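\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\dist}{dist}
\newcommand{\re}{\mathbb{R}}
\newcommand{\ug}{\underline{\gamma}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{A Short Convergence Proof for Adaptive Methods on\\ Generalized Smooth Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vankov, Nedi\'c and Sankar showed that the projection, Korpelevich and Popov methods with adaptive stepsizes solve variational inequalities (VIs) with $\alpha$-symmetric, $p$-quasi sharp operators, and gave rates for the last two methods. Their proof, like the later analyses we know, first converts $\alpha$-symmetry into a Gr\"onwall-type bound and then treats $\alpha<1$ and $\alpha=1$ separately. We give a self-contained proof of about two pages. For the Korpelevich method, the Gr\"onwall-type bound is replaced by the scalar inequality $t\le 1+ct$, which covers all $\alpha$ at once and allows larger stepsizes. A single recursion then gives the rates of both the Korpelevich and the Popov method for every $p>0$. We recover the original stepsizes and constants. The bounds originally printed for $p>2$ are false as written; we give counterexamples and prove the corrected rate $O(k^{-2/(p-2)})$.
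\end{abstract}

\section{Introduction}
Let $U\subseteq\re^m$ be closed and convex, and let $F:U\to\re^m$. The variational inequality VI$(U,F)$ asks for a point $u^*\in U$ with
\begin{equation}\label{VI}
\la F(u^*),u-u^*\ra\ge0\qquad\text{for all }u\in U.
\end{equation}
This problem models constrained minimization, saddle points and equilibria of games.

The classical analyses of the methods of \citet{korpelevich} and \citet{popov} take $F$ to be monotone and Lipschitz continuous. \citet{vns} replaced monotonicity by $p$-quasi sharpness. They replaced Lipschitz continuity by the $\alpha$-symmetry of \citet{chen}, an extension of the $(L_0,L_1)$-smoothness of \citet{zhang}. Their main result is that, with adaptive stepsizes, both methods satisfy a descent inequality, keep their stepsizes bounded away from zero, and converge to a solution, linearly for $p=2$ and at a polynomial rate for $p>2$ (their Theorems 5.2, 5.3, 6.2 and 6.3). They also prove that the projection method converges (their Theorem 4.1). We refer throughout to the arXiv version of February 2024.

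Their proof starts from a proposition of \citet{chen} that bounds $\|F(y)-F(z)\|$ at every distance by integrating a differential inequality. The bound is exponential for $\alpha=1$ and involves three auxiliary constants $K_0,K_1,K_2$ for $\alpha<1$, so every argument that uses it has two cases. The same proposition underlies later work on stochastic VIs \citep{vns2}, root finding \citep{choudhury}, monotone VIs \citep{greenberg} and parameter-free stepsizes \citep{chu}. The complexity bounds of \citet{rudomanov} use its exponential form.

We ask whether a single step can be analyzed directly from the definition of $\alpha$-symmetry, and whether the rest of the argument can be made just once. We obtain the following (see Table~\ref{tab}).
\begin{itemize}
\item \emph{The Korpelevich method needs no differential inequality.} If $\|F\|$ grows by a factor $t$ along a step, the definition gives $t\le1+ct$ with $c<1$. This proves the theorem for all $\alpha\in(0,1]$ together, and for a family of stepsize rules that contains the original ones. Neither clipping nor the constants $K_i$ are needed.
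\item \emph{One recursion gives all the rates.} Once distances are divided by the initial distance, the same line of algebra applies to both methods and all $p>0$. The iterates converge because their tails lie in arbitrarily small balls, so we use neither the Robbins--Siegmund lemma nor accumulation points.
\item \emph{The original constants are recovered.} The bound of \citet{chen} is written into the original Popov stepsize and into the closed-form lower bounds on the stepsizes. We use it for these two purposes only, and prove it in one paragraph.
\item \emph{The case $p>2$ is corrected.} The printed bounds with exponent $2/p$ are false. We prove the asymptotically stronger bounds with exponent $2/(p-2)$ that appear in the appendix of \citet{vns}, with one change of constant that we show to be necessary.
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
\textbf{Step} & \textbf{\citet{vns}} & \textbf{This paper}\\ \hline
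Korpelevich error term & Gr\"onwall-type bound, two cases & $t\le1+ct$ (Lemma~\ref{lem-short})\\ \hline
Popov error term & Gr\"onwall-type bound, cited & same bound, proved (Lemma~\ref{lem-long})\\ \hline
Stepsize lower bound & two cases for each method & monotonicity of the rule\\ \hline
Limit of the iterates & Robbins--Siegmund, subsequences & Cauchy criterion (Lemma~\ref{lem-cauchy})\\ \hline
Rates & four arguments, $p\ge2$ & one inequality, $p>0$\\ \hline
\end{tabular}
\caption{The steps of the two proofs.}\label{tab}
\end{table}

Several ingredients are known. The estimate closest to Lemma~\ref{lem-short} is Lemma A.4 of \citet{li}, which concerns gradients and is derived from a Gr\"onwall-type comparison. We instead absorb a finite supremum into the left-hand side, a standard device in analysis. Lemma~\ref{lem-basic} is the Euclidean form of the prox inequality of \citet{nemirovski}, and a common notation for the two methods is used by \citet{greenberg}. The Cauchy argument is classical for Fej\'er and quasi-Fej\'er sequences \citep{bauschke,combettes}. The power-mean step in the rate proof appears in \citet{vns} and \citet{chu}; the latter also treat $p<2$ and have a capped constant similar to ours. The final summation is the usual proof of a lemma of \citet[Chapter 2, Lemma 6]{polyak}. Our proofs invoke none of these results.

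\section{Assumptions on VI}
We keep the three assumptions of \citet{vns}. Let $U^*$ be the set of solutions of~\eqref{VI}, and let $[y,z]$ be the segment joining $y$ and $z$. For constants $L_0,L_1\ge0$ and $\alpha\in(0,1]$, put
\[
\ell(s)=L_0+L_1s^\alpha,\qquad M(y,z)=\sup_{w\in[y,z]}\|F(w)\|.
\]

\begin{assumption}\label{as-set}
The set $U$ is closed and convex, and $U^*$ is nonempty and closed.
\end{assumption}

\begin{assumption}[$\alpha$-symmetry]\label{as-alpha}
For all $y,z\in U$, the number $M(y,z)$ is finite and
\begin{equation}\label{eq-alpha}
\|F(y)-F(z)\|\le\ell(M(y,z))\,\|y-z\|.
\end{equation}
\end{assumption}

\begin{assumption}[$p$-quasi sharpness]\label{as-sharp}
There are $p,\mu>0$ such that $\la F(u),u-u^*\ra\ge\mu\dist^p(u,U^*)$ for all $u\in U$ and $u^*\in U^*$.
\end{assumption}

Finiteness of $M$ is implicit in the original definition, where it is written as a maximum. The difficulty with~\eqref{eq-alpha} is that $M(y,z)$ is unknown when we step from $z$ to $y$. However, \eqref{eq-alpha} also bounds $M(y,z)$ in terms of itself, and for a short step this is enough.

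\begin{lemma}[Short steps]\label{lem-short}
Under Assumptions~\ref{as-set} and~\ref{as-alpha}, let $y,z\in U$, $\gamma>0$ and $g\ge\|F(z)\|$. If $\|y-z\|\le\gamma g$ and $\gamma\,\ell(g)\le c<1$, then
\[
\gamma\|F(y)-F(z)\|\le\frac{c}{1-c}\,\|y-z\|.
\]
\end{lemma}

Taking $g=\|F(z)\|+1$ and $\gamma$ small shows that $F$ is continuous at every $z\in U$.

To state the original constants, define for $\alpha<1$
\[
\kappa=2^{\frac{\alpha^2}{1-\alpha}},\qquad K_0=(\kappa+1)L_0,\qquad K_1=3^\alpha\kappa L_1,\qquad
K_2=3^\alpha\kappa\,(1-\alpha)^{\frac{\alpha}{1-\alpha}}L_1^{\frac1{1-\alpha}},
\]
and set
\[
\Lambda(g,r)=\begin{cases}K_0+K_1g^\alpha+K_2r^{\alpha/(1-\alpha)},&\alpha<1,\\ \ell(g)\exp(L_1r),&\alpha=1.\end{cases}
\]

\begin{lemma}[Long steps; \citealp{chen}]\label{lem-long}
Under Assumptions~\ref{as-set} and~\ref{as-alpha}, for all $y,z\in U$,
\[
\|F(y)-F(z)\|\le\Lambda\bigl(\|F(z)\|,\|y-z\|\bigr)\,\|y-z\|.
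\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app-tech}.

\section{Methods with Adaptive Stepsizes}
Let $P_U$ be the Euclidean projection onto $U$, and let $x_0\in U$. The projection method is
\begin{equation}\label{eq-proj}
x_{k+1}=P_U(x_k-\gamma_kF(x_k)).
\end{equation}
The other two methods share the form
\begin{equation}\label{eq-scheme}
y_k=P_U(x_k-\gamma_kF(z_k)),\qquad x_{k+1}=P_U(x_k-\gamma_kF(y_k)).
\end{equation}
The Korpelevich method takes $z_k=x_k$. The Popov method takes an arbitrary $z_0\in U$ and $z_{k+1}=y_k$. For both we write
\[
r_k=\|x_k-y_k\|,\qquad \delta_k=\|x_k-z_k\|,\qquad R_k^2=\dist^2(x_k,U^*)+\delta_k^2.
\]
In the notation of \citet{vns}, our $(x_k,y_k,\gamma_k,R_k)$ is $(h_k,u_k,\gamma_k,D_k)$ for the Korpelevich method, where $\delta_k=0$. It is $(u_{k+1},h_{k+1},\gamma_{k+1},R_{k+1})$ for the Popov method.

Fix a solution $x^*$ nearest to $x_0$. The stepsizes will be bounded below in terms of
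\[
G(\rho)=\max\{\|F(u)\|: u\in U,\ \|u-x^*\|\le\rho\},
\]
which is finite because $F$ is continuous. When a closed form is wanted, Lemma~\ref{lem-long} gives
\begin{equation}\label{eq-C}
G(\rho)\le C(\rho):=\|F(x^*)\|+\rho\,\Lambda(\|F(x^*)\|,\rho).
\end{equation}
The constants $C_1$ and $\overline C_1$ of \citet{vns} are values of $C$.

\section{Convergence Analysis for Projection Method}
For this method, smoothness enters only through the finiteness of $G$.

\begin{theorem}\label{thm-proj}
Under Assumptions~\ref{as-set}--\ref{as-sharp}, run~\eqref{eq-proj} with $\gamma_k=\beta_k/\max\{1,\|F(x_k)\|\}$, where $\beta_k>0$, $\sum_k\beta_k=\infty$ and $\sum_k\beta_k^2<\infty$.

(a) For all $u^*\in U^*$ and $k\ge0$,
\[
\|x_{k+1}-u^*\|^2\le\|x_k-u^*\|^2-2\mu\gamma_k\dist^p(x_k,U^*)+\beta_k^2.
\]

(b) The number $\rho=\sup_k\|x_k-x^*\|$ is finite, and $\gamma_k\ge\beta_k/\max\{1,G(\rho)\}$ for all $k\ge0$.

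(c) The sequence $\{x_k\}$ has a limit in $U^*$.
\end{theorem}

The proof is in Appendix~\ref{app-proj}.

\section{Convergence Analysis for Korpelevich and Popov Methods}
Set $\omega=1$ for the Korpelevich method and $\omega=2$ for the Popov method. The following inequality holds for every operator and all positive stepsizes.

\begin{lemma}\label{lem-basic}
Let $U$ be closed and convex, and put $E_k=\gamma_k\|F(y_k)-F(z_k)\|$. For all $u\in U$ and $k\ge0$,
\[
\|x_{k+1}-u\|^2+\delta_{k+1}^2\le\|x_k-u\|^2-r_k^2-2\gamma_k\la F(y_k),y_k-u\ra+\omega E_k^2.
\]
\end{lemma}

The stepsizes have the form $\gamma_k=\Gamma(\|F(z_k)\|,\delta_k)$, where the rule $\Gamma(g,\delta)$ is positive and nonincreasing in each argument. For the Korpelevich method we allow \emph{any} such rule that depends only on $g$ and satisfies
\begin{equation}\label{eq-korp}
1/\Gamma\ge\max\{4\mu,\ \tfrac52\,\ell(g)\}.
\end{equation}
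The original rule is
\begin{equation}\label{eq-korp-orig}
1/\Gamma=\begin{cases}
\max\{4\mu,\ g,\ 3\sqrt2K_0,\ 3\sqrt2K_1g^\alpha,\ 3\sqrt2K_2\},&\alpha<1,\\
\max\{4\mu,\ 2\sqrt2\,eL_0,\ 2\sqrt2\,eL_1g\},&\alpha=1.
\end{cases}
\end{equation}
It satisfies~\eqref{eq-korp}. Indeed, for $\alpha<1$ we have $K_0\ge2L_0$ and $K_1\ge L_1$, so $\Gamma\ell(g)\le\frac1{6\sqrt2}+\frac1{3\sqrt2}<\frac25$. For $\alpha=1$ we have $\Gamma\ell(g)\le\frac1{\sqrt2\,e}<\frac25$.

For the Popov method we use the original rule,
\begin{equation}\label{eq-popov}
1/\Gamma=\begin{cases}
\max\{4\mu,\ g,\ 6\sqrt2K_0,\ 6\sqrt2K_1g^\alpha,\ 6\sqrt2K_2(\delta+1)^{\alpha/(1-\alpha)}\},&\alpha<1,\\
\max\{4\mu,\ g,\ 2\sqrt2\,\ell(g)\exp(L_1\delta+1)\},&\alpha=1.
\end{cases}
\end{equation}

The proof rests on two observations. First, the stepsizes make $\omega E_k^2\le\frac12(r_k^2+\delta_k^2)$. For the Korpelevich method this is Lemma~\ref{lem-short}, since $\|y_k-z_k\|\le\gamma_k\|F(z_k)\|$. For the Popov method the two starting points can be arbitrarily far apart, and we use Lemma~\ref{lem-long}. Second, the resulting descent inequality keeps the iterates in a ball, on which a nonincreasing rule is bounded below.

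\begin{theorem}\label{thm-main}
Under Assumptions~\ref{as-set}--\ref{as-sharp}, run the Korpelevich method with a rule satisfying~\eqref{eq-korp}, or the Popov method with the rule~\eqref{eq-popov}.

(a) For all $u^*\in U^*$ and $k\ge0$,
\begin{equation}\label{eq-descent}
\|x_{k+1}-u^*\|^2+\delta_{k+1}^2\le\|x_k-u^*\|^2+\tfrac12\delta_k^2-\tfrac12r_k^2-2\gamma_k\la F(y_k),y_k-u^*\ra,
\end{equation}
and the inner product is at least $\mu\dist^p(y_k,U^*)$.

(b) With $\rho=\sqrt\omega\,R_0$, we have $\gamma_k\ge\ug:=\Gamma(G(\rho),\rho)>0$ for all $k\ge0$.

(c) The sequences $\{x_k\}$ and $\{y_k\}$ have a common limit in $U^*$.
\end{theorem}

By~\eqref{eq-C}, $\ug$ is at least $\Gamma(C(\rho),\rho)$, the lower bound of \citet{vns}. The rates below improve as $\ug$ grows, so they also hold with that constant in place of $\ug$.

\begin{theorem}\label{thm-rates}
In the setting of Theorem~\ref{thm-main}, the sequence $\{R_k\}$ is nonincreasing. Suppose $R_0>0$, and put $\theta=\min\{\frac14,\ \mu\ug R_0^{p-2}\}$.

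\textbf{Case (a)} If $p\le2$, then $R_{k+1}^2\le(1-\theta)R_k^2$ for all $k\ge0$. For $p=2$ we have $\theta=\mu\ug$.

\textbf{Case (b)} If $p>2$, then for all $k\ge0$,
\begin{equation}\label{eq-rate}
R_k^2\le\frac{R_0^2}{\bigl(1+(p-2)\,2^{1-p}\,\theta k\bigr)^{2/(p-2)}}.
\end{equation}
For the Korpelevich method, \eqref{eq-rate} also holds with the uncapped constant $\theta=\mu\ug R_0^{p-2}$ if $r_k\le1$ for all $k$. This is always so under~\eqref{eq-korp-orig} with $\alpha<1$.
\end{theorem}

The proofs are in Appendix~\ref{app-main}. Equality in~\eqref{eq-korp} is allowed, and gives the stepsize
\[
\gamma_k=\min\Bigl\{\frac1{4\mu},\ \frac{2}{5(L_0+L_1\|F(x_k)\|^\alpha)}\Bigr\}.
\]
This stepsize stays positive as $\alpha\uparrow1$ with $L_0,L_1>0$ fixed, whereas~\eqref{eq-korp-orig} tends to zero because $\kappa\to\infty$.

\section{Comparison with the Original Statements}
Theorems~\ref{thm-proj}, \ref{thm-main} and~\ref{thm-rates}, together with~\eqref{eq-C}, contain the five theorems of \citet{vns} listed in the introduction, apart from the following corrections. Nothing in this section is used in the proofs.

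\paragraph{Misprints.}
A factor $\mu$ is missing from their Theorem 4.1(a) and from the last display in the proof of their Theorem 5.3. In their Theorem 6.2(b), we read the lower bound as the stepsize rule evaluated at the bounds derived in their appendix. This replaces $1/(1-\alpha)$ by $\alpha/(1-\alpha)$ inside $C_1$, replaces $C_1$ by $\overline C_1$ when $\alpha=1$, and replaces $C_1^{\alpha/2}$ by $C_1^\alpha$. The last change is needed: for $F\equiv16$ on $[0,1]$, with $\alpha=\frac12$, $L_0=L_1=\mu=1$ and $x_0=z_0=0$, every stepsize is half the printed lower bound.

\paragraph{The printed rates for $p>2$.}
Their Theorems 5.3(b) and 6.3(b) assert, in our notation, that
\begin{equation}\label{eq-printed}
R_k^2\le R_0^2\,(1+AR_0^pk)^{-2/p}.
\end{equation}
Here $A=\mu\ug$ for the Korpelevich method, and $A=p\,2^{-p/2}\min\{2^{-p/2}R_0^{2-p},2^{2-p}\mu\ug\}$ for the Popov method. The next two examples refute~\eqref{eq-printed} for all four original rules. They use constant operators, so we compute with $L_0=L_1=0$. The violations are strict, and by continuity they persist for small positive $L_0,L_1$.

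\begin{example}
Let $U=[0,13]$, $F\equiv1$, $\mu=13^{1-p}$ and $x_0=z_0=12$. The assumptions hold with $U^*=\{0\}$. Both Popov rules, and the Korpelevich rule for $\alpha<1$, give $\gamma_0=\ug=1$ and $R_1^2=121$. For $p=4$ and $k=1$, the right-hand side of~\eqref{eq-printed} is below $80$ for either value of $A$. The bounds for $p>2$ in their Table 1 fail here too: they lack the factor $p-2$ of~\eqref{eq-rate}, and so tend to zero as $p\downarrow2$.
\end{example}

\paragraph{The rates in their appendix.}
Their proofs end with~\eqref{eq-rate} rather than~\eqref{eq-printed}. For the Popov method their constant is $\theta=\min\{\frac14,2^{-p/2}\mu\ug R_0^{p-2}\}$, which is at most ours. For the Korpelevich method it is the uncapped constant, and their argument uses $r_k\le1$. The rule for $\alpha=1$ does not ensure this, and in that case the cap cannot be dropped.

\begin{example}
Let $t>16$, $p=4$, $\mu=(8t^3)^{-3}$, and
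\[
U=\{u\in\re^2:\mu\|u\|^4\le u_2\},\qquad F\equiv(0,1),\qquad x_0=(4t^3,4t^3)\in U.
\]
The assumptions hold with $U^*=\{0\}$, and~\eqref{eq-korp-orig} with $\alpha=1$ gives $\gamma_0=\ug=1/(4\mu)$. Either~\eqref{eq-printed} or the uncapped form of~\eqref{eq-rate} would imply $R_1\le4$. However, $x_1$ minimizes $\phi(u)=\|u\|^2-2\la x_0,u\ra+u_2/(2\mu)$ over $U$. The point $v=(t,4\mu t^4)$ has $\|v\|^2\le2t^2$, so it lies in $U$. Hence
\[
-16t^3\|x_1\|\le\phi(x_1)\le\phi(v)\le2t^2-8t^4+2t^4\le-4t^4,
\]
and $R_1=\|x_1\|\ge t/4>4$.
\end{example}

\section{Concluding Remarks}
Along a Korpelevich step, the supremum in the definition of $\alpha$-symmetry bounds itself, and this makes the analysis about as short as in the Lipschitz case. The argument uses only that $\ell$ is nondecreasing and that $\ell(ts)\le t\ell(s)$ for $t\ge1$. The Korpelevich parts of Theorems~\ref{thm-main} and~\ref{thm-rates} therefore hold under~\eqref{eq-korp} for every nonnegative, nondecreasing, concave $\ell$. We have not revisited the separate result of \citet{vns} on tuned clipping (their Theorem 7.1). It would be interesting to see whether Lemma~\ref{lem-short} also removes the constants $K_i$ from the stochastic analysis of \citet{vns2}.

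\appendix

\section{Technical Lemmas}\label{app-tech}

\begin{proof}[Proof of Lemma~\ref{lem-short}]
If $g=0$, then $y=z$. Otherwise, let $M=M(y,z)$ and $t=\max\{1,M/g\}$. Since $t\ge1$ and $\alpha\le1$, we have $\gamma\ell(M)\le t\gamma\ell(g)\le ct$. For every $w\in[y,z]$, inequality~\eqref{eq-alpha} gives
\[
\|F(w)\|\le\|F(z)\|+\ell(M)\|w-z\|\le g+\ell(M)\gamma g\le(1+ct)\,g.
\]
Hence $t\le1+ct$. As $t$ is finite, $t\le1/(1-c)$, and so $\gamma\ell(M)\le c/(1-c)$. Now apply~\eqref{eq-alpha}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-long}]
We carry out the integration of \citet{chen} directly on $\|F\|$. Increasing $L_0,L_1$ slightly and passing to the limit, we may assume that both are positive. Let $r=\|y-z\|$, and let $g(s)$, for $0\le s\le r$, be the norm of $F$ at the point of $[y,z]$ at distance $s$ from $z$. By~\eqref{eq-alpha}, it suffices to show that $\ell(g(s))\le\Lambda(g(0),r)$ for all $s$. Put $N=(L_0/L_1)^{1/\alpha}+g$. By~\eqref{eq-alpha}, $N$ is Lipschitz. Applying~\eqref{eq-alpha} to shrinking subsegments, and then concavity of the $\alpha$-th power, gives
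\[
N'\le\ell(g)\le2^{1-\alpha}L_1N^\alpha\qquad\text{almost everywhere}.
\]
If $\alpha=1$, integrating $(\log N)'$ gives $\ell(g(s))=L_1N(s)\le\ell(g(0))\exp(L_1r)$. If $\alpha<1$, put $b=2((1-\alpha)L_1r)^{1/(1-\alpha)}$. Integrating $(N^{1-\alpha})'$ and using concavity again,
\[
N(s)^{1-\alpha}\le N(0)^{1-\alpha}+b^{1-\alpha}\le2^\alpha(N(0)+b)^{1-\alpha}.
\]
Therefore $g(s)^\alpha\le\kappa(N(0)+b)^\alpha\le\kappa\,(L_0/L_1+g(0)^\alpha+b^\alpha)$. Multiplying by $L_1$ and adding $L_0$ gives $\ell(g(s))\le\Lambda(g(0),r)$.
\end{proof}

\begin{lemma}\label{lem-cauchy}
Let $U^*$ be nonempty and closed. Suppose that $\varepsilon_k\to0$, that $\liminf_k\dist(x_k,U^*)=0$, and that $\|x_k-u^*\|^2+\varepsilon_k^2$ is nonincreasing in $k$ for each $u^*\in U^*$. Then $\{x_k\}$ has a limit in $U^*$.
\end{lemma}
\begin{proof}
All $x_j$ with $j\ge k$ lie within distance $(\dist^2(x_k,U^*)+\varepsilon_k^2)^{1/2}$ of a point of $U^*$ nearest to $x_k$. This radius can be made arbitrarily small. Thus the sequence is Cauchy, and its limit lies in the closed set $U^*$.
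\end{proof}

\section{Projection Method Analysis}\label{app-proj}

\begin{proof}[Proof of Theorem~\ref{thm-proj}]
Since $P_U$ is nonexpansive, $\|x_{k+1}-u^*\|^2\le\|x_k-u^*-\gamma_kF(x_k)\|^2$. Expanding the square and using Assumption~\ref{as-sharp} and $\gamma_k\|F(x_k)\|\le\beta_k$ gives (a). Summing (a) shows that $\rho<\infty$, which gives (b), and that $\sum_k\gamma_k\dist^p(x_k,U^*)<\infty$. By (b) we have $\sum_k\gamma_k=\infty$, so $\liminf_k\dist(x_k,U^*)=0$. Lemma~\ref{lem-cauchy} with $\varepsilon_k^2=\sum_{j\ge k}\beta_j^2$ gives (c).
\end{proof}

\section{Korpelevich and Popov Method Analysis}\label{app-main}

\begin{proof}[Proof of Lemma~\ref{lem-basic}]
If $v=P_U(x-\xi)$ and $w\in U$, then $\la x-\xi-v,w-v\ra\le0$. Equivalently,
\[
2\la\xi,v-w\ra\le\|x-w\|^2-\|x-v\|^2-\|v-w\|^2.
\]
Apply this to the two projections in~\eqref{eq-scheme}, with $(v,w)=(y_k,x_{k+1})$ and $(v,w)=(x_{k+1},u)$, and add. The terms $\|x_k-x_{k+1}\|^2$ cancel. With $s=\|x_{k+1}-y_k\|$, the Cauchy--Schwarz inequality then gives
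\[
\|x_{k+1}-u\|^2\le\|x_k-u\|^2-r_k^2-2\gamma_k\la F(y_k),y_k-u\ra+2E_ks-s^2.
\]
For the Korpelevich method, $\delta_{k+1}=0$ and $2E_ks-s^2\le E_k^2$. For the Popov method, $\delta_{k+1}=s$, and $s\le E_k$ because $P_U$ is nonexpansive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
\textbf{(a)} By Lemma~\ref{lem-basic} and Assumption~\ref{as-sharp}, it suffices to show that $\omega E_k^2\le\frac12(r_k^2+\delta_k^2)$. Let $g=\|F(z_k)\|$. Since $x_k\in U$ and $P_U$ is nonexpansive, $r_k\le\gamma_kg$.

For the Korpelevich method, Lemma~\ref{lem-short} with $c=\frac25$ gives $E_k\le\frac23r_k$, so $E_k^2\le\frac12r_k^2$.

For the Popov method, $\|y_k-z_k\|\le\delta_k+\gamma_kg$. The rule~\eqref{eq-popov} gives $\gamma_kg\le1$ if $\alpha<1$, and $L_1\gamma_kg\le1$ if $\alpha=1$. In either case it therefore gives $\gamma_k\Lambda(g,\|y_k-z_k\|)\le1/(2\sqrt2)$. By Lemma~\ref{lem-long},
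\[
2E_k^2\le\tfrac14\|y_k-z_k\|^2\le\tfrac12(r_k^2+\delta_k^2).
\]

\textbf{(b)} By (a), $\|x_k-u^*\|^2+\delta_k^2$ is nonincreasing for each $u^*\in U^*$. In particular, $\|x_k-x^*\|^2+\delta_k^2\le R_0^2$. Hence $\delta_k\le\rho$ and $\|z_k-x^*\|\le\|x_k-x^*\|+\delta_k\le\rho$. Since $\Gamma$ is nonincreasing, $\gamma_k\ge\Gamma(G(\rho),\rho)$.

\textbf{(c)} Put $a_k=(r_k^2+\delta_k^2)^{1/2}$ and $d_k=\dist(y_k,U^*)$. Then
\begin{equation}\label{eq-two}
R_k^2-R_{k+1}^2\ge\tfrac12a_k^2+2\mu\ug\,d_k^p,\qquad R_k\le a_k+d_k.
\end{equation}
The first inequality follows from~\eqref{eq-descent} with $u^*$ nearest to $x_k$. The second follows from $R_k^2\le(r_k+d_k)^2+\delta_k^2\le(a_k+d_k)^2$. Summing the first shows that $a_k\to0$ and $d_k\to0$, so $R_k\to0$ by the second. Lemma~\ref{lem-cauchy} with $\varepsilon_k=\delta_k$ shows that $\{x_k\}$ has a limit in $U^*$. Since $r_k\to0$, the sequence $\{y_k\}$ has the same limit.
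\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-rates}]
By~\eqref{eq-two}, $\{R_k\}$ is nonincreasing. Let $q=\max\{p,2\}$ and
\[
v_k=R_k^2/R_0^2,\qquad a=\min\{a_k/R_0,1\},\qquad d=\min\{d_k/R_0,1\}.
\]
Since $v_k\le1$, the second inequality in~\eqref{eq-two} gives $\sqrt{v_k}\le a+d$. Since $a,d\le1$, the first inequality and convexity of the $q$-th power give
\begin{equation}\label{eq-rec}
v_k-v_{k+1}\ge2\theta\,(a^2+d^p)\ge2\theta\,(a^q+d^q)\ge2^{2-q}\,\theta\,v_k^{q/2}.
\end{equation}
For $p\le2$ this is Case (a); when $p=2$ we have $\theta=\mu\ug$ because $\mu\ug\le\frac14$. For $p>2$, as long as $v_{k+1}>0$, convexity of $v\mapsto v^{1-p/2}$ gives
\[
v_{k+1}^{1-p/2}-v_k^{1-p/2}\ge\tfrac{p-2}{2}\,v_k^{-p/2}(v_k-v_{k+1})\ge(p-2)\,2^{1-p}\,\theta.
\]
Summing from $v_0=1$ proves~\eqref{eq-rate}, which is trivial once $v_k=0$.

Finally, consider the Korpelevich method with $a_k=r_k\le1$. Then $\frac12a_k^2\ge2\mu\ug\,a_k^p$, so~\eqref{eq-two} gives $R_k^2-R_{k+1}^2\ge2^{2-p}\mu\ug R_k^p$. This is the conclusion of~\eqref{eq-rec} with $\theta=\mu\ug R_0^{p-2}$, and the same summation applies. Under~\eqref{eq-korp-orig} with $\alpha<1$, we have $r_k\le\gamma_k\|F(x_k)\|\le1$, as required.
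\end{proof}

\end{document}
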